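# The Price of Double Robustness in Longitudinal Studies of Causally Connected Units

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that one network of $N$ units is followed over time, and that a common mechanism generates each unit's next measurement from the histories of its friends. Van der Laan (2014) proved that the efficient influence curve of an intervention-specific mean is double robust when there is one treatment time, and remarked that with several it appears not to be. We determine the best variance that double robustness allows. We assume bounded degrees, binary treatments and measurements, i.i.d. continuous baseline covariates, and treatment rules that use a unit's own history. The mechanism is an unrestricted function of the ordered list of the friends' histories.

From a fixed initial estimator satisfying positivity, we construct an estimator that is exactly unbiased if either the mechanism or the treatment rule is correctly specified. When both are correct, no unbiased estimator has smaller variance, for any $N$. Its asymptotic variance is an explicit sum over connected ancestral sets of measurements. If treatment probabilities are known and the sup-norm error of the initial estimator vanishes slowly, this sum is the exact minimax constant among all estimators.

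For deterministic regimes with two or more treatment times, the constant exceeds the efficiency bound whenever a positive fraction of units have a friend of a friend who is not a friend. The efficiency bound can then be attained with initial error much smaller than $N^{-1/4}$, but not with initial error much larger. The ratio of the two bounds can be doubly exponential in the number of treatment times.

**Keywords:** networks; causal inference; double robustness; efficient influence curve; minimax risk

## 1 Introduction and motivation

With independent units there is no conflict between robustness and efficiency. In a sequentially randomized trial, the augmented inverse probability weighted estimator is unbiased whatever fixed outcome regressions are plugged into it [2]. It is efficient as soon as those regressions are consistent, however slowly they converge.

Van der Laan [1] proposed a model for a single population of connected units. Given the past, the units are updated independently by one common mechanism, which can therefore be learned by pooling across the network. For one treatment time he showed that the efficient influence curve is again double robust. In Section 6 of [1] he notes that this appears to fail for longitudinal data.

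That remark concerns one estimating function. Could some other estimator be both robust and efficient? If not, how much variance does robustness cost? We answer both questions under the assumptions listed in Section 2.

The obstruction is that a rapidly oscillating function of a unit's baseline covariate behaves like an unobserved trait of that unit. The trait is shared by everyone who counts the unit as a friend. An estimator that tolerates a rough error in the mechanism therefore cannot rely on conditional independence among measurements linked by common friends. It can still rely on independence between unlinked groups of measurements, and it can still pool groups of the same shape. We show that these two operations recover exactly as much as can be recovered.

The result is a second influence curve. The efficient influence curve has one residual for each measurement. The new curve has one product of residuals for each connected ancestral set of measurements. The two agree for one treatment time and for independent units.

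### 1.1 A bibliographic remark

The single time-point theory of [1] was developed further by Sofrygin and van der Laan [3] and by Ogburn et al. [4], who allow latent dependence and growing degrees. Li and Liu [5] construct double robust, asymptotically normal estimators of related longitudinal targets from localized regressions. Our concern is the best variance that such estimators can have. Optimal unbiased and minimax estimation under interference have also been studied with fixed potential outcomes [6, 7], where there is no common mechanism to pool.

Ritov and Bickel [8] showed that information bounds may be unattainable without smoothness, and Robins and Ritov [9] argued for estimators that remain valid without it. Our minimax formulation, a neighborhood of a given initial estimator, is that of Balakrishnan et al. [10] and Jin and Syrgkanis [11], who obtain rates for i.i.d. data. Here the rate is always $N^{-1/2}$, and the issue is the constant. The gap in our example is related to the gap between the Markov and non-Markov efficiency bounds for independent trajectories found by Kallus and Uehara [12].

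The proofs borrow several ideas. Averaging over relabelings goes back to Halmos [13] and Hoeffding [14]. Products of residuals appear in the higher order influence functions of Robins et al. [15]. Evans [16] showed that connected sets and their childless vertices index the directions in which latent variables can move a discrete Bayesian network. Lemma 1 adapts the argument of Erdős, Lovász and Spencer [17] for the independence of connected subgraph densities.

### 1.2 Organization of article

**Section 2** states the model and recalls the efficient influence curve. **Section 3** constructs the estimator and proves its finite sample optimality. **Section 4** gives its influence curve. **Section 5** shows that its variance is the minimax constant. **Section 6** compares this constant with the efficiency bound. **Section 7** concludes. The two longer proofs are in the Appendix.

## 2 Formulation of the estimation problem

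**Data and statistical model:** Fix $\tau\ge0$ and $K\ge1$. Unit $i\in\{1,\dots,N\}$ has a known ordered list $F_i$ of distinct friends, beginning with $i$ itself. Every list has at most $K$ entries, and every unit appears on at most $K$ lists. The network may otherwise change arbitrarily with $N$. We observe
$$O_i=(W_i,A_i(0),L_i(1),A_i(1),\dots,A_i(\tau),L_i(\tau+1)=Y_i),$$
where $W_i\in[0,1]^d$ and all other variables are binary. A *node* is a pair $v=(t,i)$ with $1\le t\le\tau+1$. Write $L_v=L_i(t)$, $F_v=F_i$, and
$$C_v=\big((W_j,\bar A_j(t-1),\bar L_j(t-1)):j\in F_i\big).$$
This is the example of a summary measure given in Section 3 of [1]. The time and the length of the list can be read off $C_v$.

The model $\mathcal M$ consists of the distributions $P=(Q_W,\bar Q,g)$ under which:

- the $W_i$ are i.i.d. with law $Q_W$;
- given the past, the measurements $L_v$ at time $t$ are independent with means $\bar Q(C_v)$;
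- given the past, the treatments at time $t$ are independent with probabilities $g(A_i(t)\mid W_i,\bar A_i(t-1),\bar L_i(t))$.

The functions $\bar Q$ and $g$ are only required to be measurable.

**Target parameter:** Let $g^*$ be a given rule of the same form as $g$, possibly deterministic. Write $E^*_P$ for expectation after replacing $g$ by $g^*$. The target is $\Psi(P)=E_P^*\bar Y$, where $\bar Y=N^{-1}\sum_iY_i$. Under the causal assumptions of [1], it is the mean counterfactual outcome.

**Initial estimator:** Let $P^\circ=(Q_W^\circ,\bar Q^\circ,g^\circ)$ be a fixed element of $\mathcal M$. If it was fitted on independent data, we condition on those data. We assume throughout that $Q_W^\circ$ has no atoms, and that $\bar Q^\circ$ and $g^\circ$ take values in $[\kappa,1-\kappa]$ for some $\kappa>0$. In limit statements, $Q_W^\circ,\bar Q^\circ,g^\circ$ and $g^*$ do not depend on $N$.

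We write $E^\circ$ and $E^{\circ*}$ for $E_{P^\circ}$ and $E^*_{P^\circ}$. The letter $\Gamma$ denotes constants that depend only on $K,\tau,\kappa$. Define
$$e_v=L_v-\bar Q^\circ(C_v),\qquad \nu_v=\bar Q^\circ(C_v)\{1-\bar Q^\circ(C_v)\},\qquad \xi_v=e_v/\nu_v .$$
Then $1\le|\xi_v|\le1/\kappa$. For a set $T$ of nodes, $e_T,\nu_T,\xi_T$ denote products over $T$, while $C_T,L_T$ denote tuples.

A randomized trial in which the initial estimator has accuracy $\epsilon$ is described by
$$\mathcal M(\epsilon)=\big\{P\in\mathcal M:\ g=g^\circ,\ \|\bar Q-\bar Q^\circ\|_\infty\le\epsilon,\ \|dQ_W/dQ_W^\circ-1\|_\infty\le\epsilon\big\}.$$
Its minimax risk, over all estimators $\check\psi$, is
$$R_N(\epsilon)=\inf_{\check\psi}\ \sup_{P\in\mathcal M(\epsilon)}N\,E_P\{\check\psi-\Psi(P)\}^2 .$$

**Closed sets, tips and clusters:** We use the following terms.

- The *parents* of $(t,i)$ are the nodes $(s,j)$ with $s<t$ and $j\in F_i$.
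- A set $S$ of nodes is *closed* if it contains the parents of its members. Its *tips* $M(S)$ are the members that are not parents of other members.
- The *cone* $\mathcal K_i$ is the closure of $\{(\tau+1,i)\}$. It has at most $k^*=1+K+\dots+K^\tau$ nodes.
- Two nodes are *adjacent* if their friend lists intersect. A *cluster* is a nonempty, connected, closed set.

Let $V(T)=\bigcup_{v\in T}F_v$. A node is adjacent to its parents, so the connected components of a closed set are clusters.

If $S$ is closed, the likelihood of $(C_S,L_S)$ given $W$ is the product of the factors for the nodes in $S$ and for the treatments recorded in $C_S$. The measurements recorded in $C_S$ are exactly those at $S\setminus M(S)$. Hence
$$\text{given }(W,C_S),\text{ the }L_v,\ v\in M(S),\text{ are independent with means }\bar Q(C_v).\tag{1}$$

Let $\omega_S$ be the product of $g^*/g^\circ$ over the distinct treatments recorded in $C_S$. The estimator $\psi_N^{\rm ipw}=N^{-1}\sum_i\omega_{\mathcal K_i}Y_i$ is unbiased whenever $g=g^\circ$. For nonempty closed $S$ and square integrable $f$,
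$$E^\circ\big[\psi_N^{\rm ipw}\,\xi_{M(S)}f(C_S)\big]=E^{\circ*}\big[\bar Y\,\xi_{M(S)}f(C_S)\big].\tag{2}$$
Indeed, if $S\subset\mathcal K_i$, the $i$th terms agree by a change of measure. Otherwise some tip of $S$ lies outside $\mathcal K_i$. It is then a tip of $S\cup\mathcal K_i$, and both $i$th terms vanish by (1).

**Efficient influence curve:** With $g$ known, the scores at $P^\circ$ are $\sum_jf_0(W_j)+\sum_v\xi_vf(C_v)$ with $f_0$ centered. Let $h_v$ and $h_v^*$ be the densities of $C_v$ under $g^\circ$ and $g^*$, with respect to products of $Q_W^\circ$ and counting measure. Put
$$d_W(w)=\sum_j\{E^{\circ*}(\bar Y\mid W_j=w)-\Psi(P^\circ)\},\qquad 
\gamma(c)=\frac{\sum_vh_v^*(c)\,E^{\circ*}(N\bar Y\xi_v\mid C_v=c)}{\sum_vh_v(c)} .$$
By (2), the projection of $\psi_N^{\rm ipw}$ onto the scores is
$$D_{\rm eff}=\frac1N\sum_jd_W(W_j)+\frac1N\sum_v\gamma(C_v)e_v .$$
This is the efficient influence curve of [1], with its first component adapted to identically distributed covariates. The efficiency bound is $\sigma^2_{\rm eff}=NE^\circ D_{\rm eff}^2$. Its dependence on the network is suppressed in the notation.

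## 3 A double robust estimator with minimum variance

For a closed set $S\subset\mathcal K_i$, possibly empty, define
$$\Delta_{i,S}=E^{\circ*}\big(Y_i\,\xi_{M(S)}\mid W,C_S\big),\qquad X_{i,S}=\omega_S\,\Delta_{i,S}\,e_{M(S)} .$$
Thus $\Delta_{i,S}$ is the interaction effect of the tips of $S$ on $Y_i$. Given $W$, it is a finite sum computed from $\bar Q^\circ$ and $g^*$, and we set it to zero where $\omega_S=0$. It is bounded by $\Gamma$ and involves only the covariates of units in $V(\mathcal K_i)$.

For a set $T$ of nodes, let $\Phi(T)$ be the set of permutations $\phi$ of the units such that
$$F_{\phi(i)}=\phi(F_i)\quad\text{as ordered lists, for all }(t,i)\in T .$$
These permutations need not be automorphisms of the network. They only have to carry $T$ to a set $\phi T=\{(t,\phi(i)):(t,i)\in T\}$ of the same *shape*. They preserve connectedness, closedness and tips.

Write $X^\phi$ for a statistic $X$ evaluated at $(O_{\phi(1)},\dots,O_{\phi(N)})$. For $\phi\in\Phi(T)$ and $v\in T$ we have $C_v^\phi=C_{\phi v}$. If $S$ is closed and $\phi\in\Phi(S)$, then $(W,C_S,L_S)^\phi$ has the same law as $(W,C_S,L_S)$ under every $P\in\mathcal M$.

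Our estimator averages each term over all relabelings that preserve its own closed set:
$$\psi_N=\frac1N\sum_{i=1}^N\ \sum_{S\subset\mathcal K_i\ \rm closed}\ \frac1{|\Phi(S)|}\sum_{\phi\in\Phi(S)}X_{i,S}^\phi .$$
The terms with $S=\emptyset$ form a $G$-computation estimator, and the other terms correct its bias. The estimator does not use $Q_W^\circ$.

**Theorem 1.** *Under the assumptions of Section 2, the following hold for every $N$.*

**(a) Double robustness.** *For every $P\in\mathcal M$,*
$$|E_P\psi_N-\Psi(P)|\le\Gamma\,\|\bar Q-\bar Q^\circ\|_\infty\,\|g-g^\circ\|_\infty .$$

**(b) Minimum variance.** *If $\check\psi$ is unbiased for $\Psi$ on $\mathcal M(\epsilon)$ for some $\epsilon>0$, then $\operatorname{Var}^\circ\check\psi\ge\operatorname{Var}^\circ\psi_N$. Equality holds only if $\check\psi=\psi_N$ almost surely under $P^\circ$.*

**Proof of (a).** Let $\delta_v=(\bar Q-\bar Q^\circ)(C_v)$ and $\delta_T=\prod_{v\in T}\delta_v$. The likelihood ratio of $L_v$ under $\bar Q$ and $\bar Q^\circ$ is $1+\xi_v\delta_v$. A set $T$ has closure $S$ exactly when $M(S)\subset T\subset S$. Expanding the product and grouping terms by their closure gives
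$$\prod_{v\in\mathcal K_i}(1+\xi_v\delta_v)=\sum_{S\subset\mathcal K_i\ \rm closed}\xi_{M(S)}\delta_{M(S)}\prod_{u\in S\setminus M(S)}(1+\xi_u\delta_u).$$
Multiply by $Y_i$ and apply $E^{\circ*}(\cdot\mid W)$. The left side becomes $E_P^*(Y_i\mid W)$. On the right, the last product is the likelihood ratio of $C_S$ given $W$, and conditioning on $(W,C_S)$ turns $Y_i\xi_{M(S)}$ into $\Delta_{i,S}$. Integrating over $Q_W$,
$$E_P^*Y_i=\sum_SE_P^*\big[\Delta_{i,S}\,\delta_{M(S)}\big].$$
On the other hand, by (1) and a change of measure,
$$E_PX_{i,S}^\phi=E_PX_{i,S}=E_P^*\Big[\Delta_{i,S}\,\delta_{M(S)}\prod\frac g{g^\circ}\Big],$$
where the product is over the treatments in $C_S$. The terms with $S=\emptyset$ agree. Each of the other terms, of which there are at most $\Gamma N$, differs by at most $\Gamma\|\bar Q-\bar Q^\circ\|_\infty\|g-g^\circ\|_\infty$. □

**Proof of (b).** We may assume that $Z=\check\psi-\psi_N$ is square integrable. It suffices to show that $E^\circ Z\psi_N=0$.

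For $u\in S\setminus M(S)$, the factor $1/\xi_u$ is a bounded function of $C_S$. Hence $X_{i,S}=\xi_Sf(W,C_S)$ for a bounded $f$. It is therefore enough to prove, for every closed $S$ and bounded $f$, that
$$\sum_{\phi\in\Phi(S)}E^\circ\big[Z\,\{\xi_Sf(W,C_S)\}^\phi\big]=0.\tag{3}$$

Choose disjoint measurable sets $B_1,\dots,B_N\subset[0,1]^d$, and a value $z_v$ for the binary part of each $C_v$, $v\in S$. Let $J_v$ be the set of summaries with binary part $z_v$ whose covariates lie, in order, in the sets $B_j$, $j\in F_v$. Put
$$r=1+\sum_ja_j1_{B_j},\qquad \delta=\sum_{v\in S}b_v1_{J_v}.$$
For small $(a,b)$, the mechanism $\bar Q^\circ+\delta$ and the covariate density proportional to $r$ define a member of $\mathcal M(\epsilon)$. Since $Z$ has mean zero there,
$$E^\circ\Big[Z\prod_jr(W_j)\prod_u\{1+\xi_u\delta(C_u)\}\Big]=0 .$$
The left side is a polynomial in $(a,b)$, so all its coefficients vanish.

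Consider the coefficient of $\prod_ja_j\prod_{v\in S}b_v$. The factor $\prod_ja_j$ forces $W_{\phi(j)}\in B_j$ for all $j$, for a unique permutation $\phi$. On this event, $C_u\in J_v$ holds exactly when $u=\phi v$, $F_u=\phi(F_v)$, and the binary part of $C_u$ is $z_v$. The coefficient is thus the left side of (3) with
$$f=1\{W\in B_1\times\dots\times B_N\}\ 1\{\text{each }C_v,\ v\in S,\text{ has binary part }z_v\}.$$
The $W_j$ are almost surely distinct, so these functions span a dense subspace of the square integrable functions of $(W,C_S)$. This proves (3). □

## 4 The double robust influence curve and asymptotic normality

For a cluster $S$, define the total interaction effect of its tips, and the average of that effect over all copies of $S$:
$$b_S(c)=E^{\circ*}\big(N\bar Y\xi_{M(S)}\mid C_S=c\big),\qquad \beta_S(c)=\frac1{|\Phi(S)|}\sum_{\phi\in\Phi(S)}b_{\phi S}(c).$$
The coordinates of $c$ are matched through $v\mapsto\phi v$, and $b_S=0$ where $\omega_S=0$. As in (2), only outcomes $Y_i$ with $S\subset\mathcal K_i$ contribute to $b_S$. Hence $|\beta_S|\le\Gamma$, and $\beta_S=0$ if $|S|>k^*$. Define
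$$D_{\rm dr}=\frac1N\sum_jd_W(W_j)+\frac1N\sum_{\text{clusters }S}\omega_S\,\beta_S(C_S)\,e_{M(S)} .$$

The terms are orthogonal under $P^\circ$. To see this, let $S\ne S'$ be closed. Some tip of $S\cup S'$ belongs to only one of them, since otherwise $S\cup S'\subset S\cap S'$. By (1), the product of the two terms has mean zero. Therefore
$$\sigma^2_{\rm dr}\equiv NE^\circ D_{\rm dr}^2=E^\circ d_W(W_1)^2+\frac1N\sum_{\text{clusters }S}E^\circ\big[\omega_S^2\,\beta_S(C_S)^2\,\nu_{M(S)}\big].\tag{4}$$

If $\tau=0$, or if no unit has a friend other than itself, every contributing cluster has a single tip $v$ and $C_S$ is a function of $C_v$. In those cases $D_{\rm dr}=D_{\rm eff}$. In general, clusters reach beyond a unit's friends and can have several tips. Disconnected closed sets appear in $\psi_N$, where they remove bias, but they do not appear in (4).

**Theorem 2.** *Under the assumptions of Section 2, the following hold.*

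**(a) First-order approximation.** $\|\psi_N-\Psi(P^\circ)-D_{\rm dr}\|_{L^2(P^\circ)}\le\Gamma/N$.

**(b) Uniformity.** *For every $\epsilon>0$,*
$$\sup_{P\in\mathcal M(\epsilon)}\big|NE_P\{\psi_N-\Psi(P)\}^2-\sigma^2_{\rm dr}\big|\le\Gamma(\epsilon+N^{-1/2}).$$

**(c) Weak convergence.** *For every $P\in\mathcal M$ we have $N\operatorname{Var}_P\psi_N\le\Gamma$. Along any sequence of distributions in $\mathcal M$ for which this quantity is bounded away from zero, $(\psi_N-E_P\psi_N)/(\operatorname{Var}_P\psi_N)^{1/2}\Rightarrow_dN(0,1)$.*

The proof is in the Appendix.

## 5 The exact minimax risk

Theorem 1 leaves open whether an estimator could do better by accepting a small bias. The next result shows that it cannot do so uniformly near $P^\circ$.

**Theorem 3.** *Under the assumptions of Section 2, if $\epsilon_N\to0$ and $N\epsilon_N^{2k^*}\to\infty$, then*
$$R_N(\epsilon_N)=\sigma^2_{\rm dr}+o(1),$$
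*and $\psi_N$ attains this risk.*

We deduce this from a general lower bound. A *score of order $k$* is a statistic
$$s=\sum_jf_0(W_j)+\sum_{T\ {\rm connected},\ 1\le|T|\le k}\xi_T\,f_T(C_T),$$
where $f_0$ is centered under $Q_W^\circ$ and $f_{\phi T}=f_T$ for all $\phi\in\Phi(T)$. Scores of order one are the ordinary scores of the model. Those of higher order are in general not.

Call a sequence of such scores *admissible* if the kernels are uniformly bounded and if $f_0$, and $f_T$ for each shape of $T$, stay in fixed compact subsets of $L^2$. Here $L^2$ refers to products of $Q_W^\circ$ and counting measure.

**Proposition 1.** *Let $s_N$ be an admissible sequence of scores of order $k$, and suppose that $N\epsilon_N^{2k}\to\infty$. Then*
$$R_N(\epsilon_N)\ge 2E^\circ[\psi_N^{\rm ipw}s_N]-N^{-1}E^\circ s_N^2-o(1).$$

The proof is in the Appendix.

**Proof of Theorem 3.** The upper bound is Theorem 2(b). For the lower bound take $s_N=ND_{\rm dr}$. This is a score of order $k^*$, with $f_S=\omega_S\beta_S\nu_{M(S)}/\xi_{S\setminus M(S)}$ for clusters and $f_T=0$ for other sets.

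The function $b_S$ is determined by the network within a bounded distance of $S$. It therefore belongs to a fixed finite family, and $\beta_S$ lies in the convex hull of that family. The same reasoning applies to $d_W$. So the sequence is admissible.

Since $E^\circ(\psi_N^{\rm ipw}\mid W)=E^{\circ*}(\bar Y\mid W)$, identity (2) gives
$$E^\circ[\psi_N^{\rm ipw}s_N]=E^\circ d_W(W_1)^2+\frac1N\sum_SE^\circ\big[\omega_S^2\,\nu_{M(S)}\,\beta_S\,b_S\big].$$
The law of $C_S$, and every factor other than $b_S$, are the same for all copies of $S$. Averaging over copies replaces $b_S$ by $\beta_S$, so the right side equals $\sigma^2_{\rm dr}$. Also $N^{-1}E^\circ s_N^2=\sigma^2_{\rm dr}$. Proposition 1 now gives the result. □

## 6 Comparison with the efficiency bound

Let $p_N$ be the fraction of units $i$ for which some $l\in F_i$ has a friend $j\notin F_i$. For a symmetric network, $p_N=0$ only when the network is a disjoint union of cliques.

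**Theorem 4.** *Make the assumptions of Section 2.*

**(a) Fast initial estimator.** *If $N^{1/2}\epsilon_N\to\infty$ and $N^{1/4}\epsilon_N\to0$, then $R_N(\epsilon_N)=\sigma^2_{\rm eff}+o(1)$.*

**(b) Slow initial estimator.** *Suppose that $\tau\ge1$ and that $g^*$ is deterministic at time $\tau-1$. Put $c_0=\kappa^{2K\tau+6}K^{-4}$. If $N^{1/4}\epsilon_N\to\infty$, then*
$$R_N(\epsilon_N)\ge\sigma^2_{\rm eff}+c_0\,p_N-o(1).$$
*Moreover, $\sigma^2_{\rm dr}\ge\sigma^2_{\rm eff}+c_0\,p_N$ for every $N$.*

Part (b) holds at every $P^\circ$, including those at which the units do not influence each other. When $p_N$ stays positive, it shows that an $N^{-1/4}$ rate condition, of the kind imposed in Section 5 of [1], cannot be removed even in a randomized trial.

**Proof of (a).** Fix a time and a list length. The densities $h_v$ are bounded below, and $h_v$, $h_v^*$ and the conditional expectation in $\gamma$ come from fixed finite families. So $\gamma$ is a sup-norm continuous function of finitely many frequencies, and $ND_{\rm eff}$ is admissible. Because $D_{\rm eff}$ is the projection of $\psi_N^{\rm ipw}$, we have $E^\circ[\psi_N^{\rm ipw}ND_{\rm eff}]=\sigma^2_{\rm eff}$. Proposition 1 with $k=1$ gives the lower bound.

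For the upper bound use the one-step estimator $\Psi(P^\circ)+D_{\rm eff}$. On $\mathcal M(\epsilon)$ its bias is $E_P[\Psi(P^\circ)+D_{\rm eff}-\psi_N^{\rm ipw}]$. This is $N^{-1}$ times a sum of $O(N)$ bounded terms, each involving a bounded ancestral set of variables. Expand the likelihood ratio of each such set around $P^\circ$. The constant terms cancel. The linear terms sum to $E^\circ[(D_{\rm eff}-\psi_N^{\rm ipw})s]$ for an ordinary score $s$, which is zero. The bias is therefore $O(\epsilon^2)$. Only $O(N)$ covariances between terms of $ND_{\rm eff}$ are nonzero, and each changes by $O(\epsilon)$. So $N$ times the variance is $\sigma^2_{\rm eff}+O(\epsilon)$. □

**Proof of (b).** Say that unit $j$ *deviates* if $A_j(\tau-1)$ differs from the value that $g^*$ prescribes for its history. Let $n_i$ count the pairs $(l,j)$ with $l\in F_i$, $j\in F_l\setminus F_i$ and $j$ deviating. With $v_i=(\tau+1,i)$, put
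$$s'=\sum_in_i\,e_{v_i}.$$
The part of the $i$th term that comes from a given $l$ has the form $\xi_Tf_T(C_T)$ with $T=\{v_i,(\tau,l)\}$, because $\xi_{(\tau,l)}$ is a function of $C_T$. Thus $s'$ is an admissible score of order two.

Since $\omega_{\mathcal K_i}n_i=0$ and the outcomes are conditionally independent given the past,
$$E^\circ[\psi_N^{\rm ipw}s']=0,\qquad N^{-1}E^\circ s'^2\le K^4p_N .$$

Next let $\omega_i$ be the product of $g^*/g^\circ$ over the treatments in $C_{v_i}$. A summary at time $\tau+1$ contains at most $K\tau$ measurements. Its density is the product of its treatment probabilities and a factor in $[\kappa^{K\tau},1]$, under either treatment rule. Hence $\gamma(C_{v_i})\ge\kappa^{K\tau}\omega_i$.

Weighting by $\omega_i$ makes the units in $F_i$ follow $g^*$ and leaves the other units following $g^\circ$. Under this law, a unit $j\notin F_i$ deviates with probability at least $\kappa$. Using also $\nu_{v_i}\ge\kappa^2$, we obtain
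$$E^\circ[D_{\rm eff}s']=\frac1N\sum_iE^\circ\big[\gamma(C_{v_i})\,\nu_{v_i}\,n_i\big]\ge\kappa^{K\tau+3}p_N .$$

Apply Proposition 1 with $k=2$ to $s_N=ND_{\rm eff}-\lambda s'$, where $\lambda=\kappa^{K\tau+3}K^{-4}$. Up to $o(1)$, the resulting bound is at least
$$\sigma^2_{\rm eff}+(2\lambda\kappa^{K\tau+3}-\lambda^2K^4)\,p_N=\sigma^2_{\rm eff}+c_0\,p_N .$$

Taking $\epsilon_N=N^{-1/5}$ and using Theorem 2(b), we get $\sigma^2_{\rm dr}\ge\sigma^2_{\rm eff}+c_0p_N-o(1)$. Replacing a network by many disjoint copies of itself changes none of $\sigma^2_{\rm dr}$, $\sigma^2_{\rm eff}$ and $p_N$. This removes the $o(1)$. □

### 6.1 Example

Let $\bar Q^\circ\equiv1/2$ and $g^\circ\equiv1/2$, and let $g^*$ treat everyone at all times. Then $d_W=0$. Also $\beta_S=1$ if $S$ is a cone (where $\omega_S\neq0$), and $\beta_S=0$ otherwise. Let $F_i^r$ be the set of units reached from $i$ in at most $r$ steps along friend lists. The cone of $i$ records $\sum_{r=1}^{\tau+1}|F_i^r|$ treatments, whereas $C_{(\tau+1,i)}$ records $(\tau+1)|F_i|$. Thus
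$$\sigma^2_{\rm dr}=\frac1{4N}\sum_i2^{\sum_{r=1}^{\tau+1}|F_i^r|},\qquad \sigma^2_{\rm eff}=\frac1{4N}\sum_i2^{(\tau+1)|F_i|}.$$

On a large ring, $\sigma^2_{\rm dr}/\sigma^2_{\rm eff}=2^{\tau(\tau+1)}$. On a 3-regular network of girth greater than $2\tau+3$, we have $|F_i^r|=3\cdot2^r-2$, and
$$\sigma^2_{\rm dr}/\sigma^2_{\rm eff}=2^{\,12\cdot2^\tau-6\tau-12}.$$
This ratio is $1$ for one treatment time, $64$ for two, and $2^{24}$ for three.

## 7 Summary and concluding remarks

In the model of Section 2, the best variance of an exactly double robust estimator is given, to first order, by (4). The same expression is the minimax constant in a randomized trial with a slowly converging initial estimator. Under the conditions of Theorem 4(b), and with $p_N$ bounded away from zero, it is strictly larger than the efficiency bound. The loss of double robustness noticed in [1] is then a property of the estimation problem, which no change of estimator can repair.

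Several questions remain. When the initial error lies between $N^{-1/4}$ and $N^{-1/(2k^*)}$, we have the lower bounds of Proposition 1 and the upper bound $\sigma^2_{\rm dr}$, but we have not identified the exact constant. Smoothness of $\bar Q$, or a coarser summary of the friends' histories, gives a smaller model in which the price may be lower. We have not treated treatment rules that respond to friends, initial estimators fitted on the same network, or variance estimation.

# Appendix

We generate the data from independent *inputs*, one for each unit. The input of unit $j$ consists of $W_j$ and the uniform variables used to draw its treatments and measurements. If $S$ is closed, $(C_S,L_S)$ is a function of the inputs of the units in $V(S)$.

## Proof of Theorem 2

Let $P\in\mathcal M$ be arbitrary.

**Blocks and placements.** Fix a closed set $S\subset\mathcal K_i$. The *blocks* of $(i,S)$ are the connected components of $S$ and the single units in $V(\mathcal K_i)\setminus V(S)$. Different blocks involve disjoint sets of units. Let $Z_a$ be the data of block $a$, namely $(C_{S_a},L_{S_a})$ for a component $S_a$ and $W_j$ for a unit $j$. Then $X_{i,S}=x((Z_a)_a)$ for a function $x$ bounded by $\Gamma$.

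A *placement* of a block is an injection of its units into $\{1,\dots,N\}$ that preserves the friend lists of its nodes. Let $n_a$ be the number of placements of block $a$, and put $n(i,S)=\min_an_a$. Each placement gives a copy of $Z_a$ with the same law. Copies on disjoint sets of units are independent.

We need two counting facts. First, a given unit is covered by at most $\Gamma$ placements of a block. Indeed, the block is connected, and once a unit has been placed there are at most $K$ choices for any list that contains it. Second,
$$\sum_{i,S}\sum_a\frac1{n_a}\le\Gamma.\tag{5}$$
This holds because there are boundedly many shapes, a shape with $n_a$ placements has at most $n_a$ copies, and each copy is a block of at most $\Gamma$ pairs $(i,S)$.

**Independent placements.** A uniform $\phi\in\Phi(S)$ places the blocks independently and uniformly, conditionally on their being disjoint. By the first counting fact, independent placements overlap with probability at most $\Gamma/n(i,S)$. The average of $X^\phi_{i,S}$ therefore differs by at most $\Gamma/n(i,S)$ from the average of $x$ over all tuples of placements.

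**Hoeffding decomposition.** Write $x=\sum_Ix_I$ under the product of the block laws, with $I$ ranging over sets of blocks. Here $x_\emptyset=E_PX_{i,S}$, and $x_I$ has mean zero in each of its arguments.

Let $|I|\ge2$. The second moment of the average of $x_I$ is an average over $2|I|$ independent placements. A term vanishes if one of these placements is disjoint from all the others. If none is, their overlap graph has a spanning forest with at least $|I|\ge2$ edges. This has probability at most $\Gamma/n(i,S)^2$. So the average of $x_I$ has $L^2(P)$ norm at most $\Gamma/n(i,S)$.

Summing these errors with (5) gives
$$\psi_N-E_P\psi_N=\frac1N\sum_\alpha\Lambda_\alpha+{\rm Rem},\qquad\|{\rm Rem}\|_{L^2(P)}\le\Gamma/N.\tag{6}$$
Here $\Lambda_\alpha$ collects the terms $n_a^{-1}x_{\{a\}}$ whose placement has image $\alpha$, which is a unit or a cluster with at most $k^*$ nodes. By (5), the $\Lambda_\alpha$ are centered and bounded by $\Gamma$. Each depends on at most $\Gamma$ inputs, and each input enters at most $\Gamma$ of them.

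**Conclusion.** The variance bound in (c) follows from (6). So does the weak convergence, by the central limit theorem for sums of $O(N)$ uniformly bounded variables with a dependency graph of bounded degree and variance of order $N$ [18].

At $P=P^\circ$, integrating out a component of $S$ gives zero by (1). Hence $x_{\{a\}}$ vanishes unless $S=\emptyset$, or $S$ is connected and $a=S$. The terms with $S=\emptyset$ contribute $N^{-1}\sum_jd_W(W_j)$. For a cluster $S$, integrating out the remaining covariates and summing over $i$ gives $\omega_Sb_S(C_S)e_{M(S)}$, averaged over $\Phi(S)$. Since $\phi\in\Phi(S)$ exactly when $\phi^{-1}\in\Phi(\phi S)$, collecting terms by their image replaces $b_S$ by $\beta_S$. Thus $N^{-1}\sum_\alpha\Lambda_\alpha=D_{\rm dr}$, which proves (a).

For $P\in\mathcal M(\epsilon)$, the law of any bounded number of variables is within $\Gamma\epsilon$ of its law under $P^\circ$, in total variation. Each $\Lambda_\alpha$, and each of the $O(N)$ covariances between overlapping terms, therefore changes by at most $\Gamma\epsilon$. Since $\psi_N$ is unbiased on $\mathcal M(\epsilon)$, (b) follows from (6). □

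## General template of proof of Proposition 1

The risk $R_N$ is nondecreasing in its argument. We may therefore take $\epsilon=\min(\epsilon_N,N^{-1/(2k+1)})$, which tends to zero.

Replace each kernel of $s_N$ by its average over products of the cells of a dyadic partition of $[0,1]^d$. This preserves invariance, centering and boundedness. By compactness, the $L^2$ error tends to zero uniformly in $N$ as the partition is refined. Both terms in the claimed bound are $N^{-1}$ times a sum of $O(N)$ covariances of bounded variables, so each changes by at most a constant times this error. It is thus enough to treat kernels that depend on the covariates only through one fixed finite partition.

From now on, constants may depend on this partition, on $k$, and on the bound for the kernels. They do not depend on $N$ or $\epsilon$. The proof has three parts.

- **(A1)** We construct latent traits whose joint moments on connected sets can be varied freely.
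- **(A2)** We show that the resulting model is a limit of mixtures of members of $\mathcal M(\epsilon)$.
- **(A3)** We bound its Fisher information and apply the van Trees inequality.

### (A1): Prescribing the moments on connected sets

The *mark* $\bar c$ of a summary $c$ is obtained by replacing each covariate with its cell. A *pattern* is an isomorphism class of connected sets $T$, together with their friend lists and marks $(\bar c_v:v\in T)$. Let $\mathcal H$ be the finite set of patterns with at most $k$ nodes. By invariance, the kernels $f_T$ amount to numbers $f_H$, $H\in\mathcal H$. We set $f_H=0$ for patterns that do not occur in the network.

Let $\mathcal U$ be a finite set, and let $U_j$ be i.i.d. uniform on $\mathcal U$. For a function $\eta(\bar c,u)$, where $u$ has one coordinate in $\mathcal U$ for each friend, define
$$m_H(\eta)=E\prod_{v\in T}\eta\big(\bar c_v,(U_j:j\in F_v)\big),$$
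where $T$ represents $H$.

**Lemma 1.** *There are a finite set $\mathcal U$, a number $r_0>0$, and a continuously differentiable family $\eta_y$, $y\in[-r_0,r_0]^{\mathcal H}$, such that $|\eta_y|\le1$ and*
$$m_H(\eta_y)=m_H(\eta_0)+y_H\qquad\text{for all }H\in\mathcal H.$$

**Proof.** Begin with a set $\mathcal U_1$ of size $kK$. Each $m_H$ is a polynomial in the values of $\eta$, without constant term. These polynomials are linearly independent. To see this, take a nontrivial linear combination, and choose a pattern $H$ in it with the largest number of units. An injective assignment of traits to these units gives a monomial of $m_H$. The monomial determines the lists and marks, so it occurs in $m_{H'}$ for no other $H'$ with at most as many units. The combination is therefore nonzero.

It follows that no nontrivial combination of the $m_H$ has identically zero gradient. With $n=|\mathcal H|$, we can thus choose functions $\eta_r,\eta_r'$, $r=1,\dots,n$, such that the vectors
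$$\Big(\tfrac d{dt}m_H(\eta_r+t\eta_r')\big|_{t=0}:H\in\mathcal H\Big),\qquad r=1,\dots,n,$$
form a basis of $\mathbb R^{\mathcal H}$.

Take $\mathcal U=\{1,\dots,n\}\times\mathcal U_1$. For $t\in[-1,1]^n$, let $\eta^t$ equal $a(\eta_r+t_r\eta_r')$ when all the friends have first coordinate $r$, and zero when their first coordinates are not all equal. Choose $a>0$ so small that $|\eta^t|\le1$. Because $T$ is connected, a nonzero product forces a single $r$ on all of $V(T)$. Hence
$$m_H(\eta^t)=a^{|T|}\,n^{-|V(T)|}\sum_rm_H(\eta_r+t_r\eta_r').$$
The Jacobian at $t=0$ is nonsingular, and the inverse function theorem completes the proof. □

### (A2): A latent trait model as a limit of mixtures

Let $|H|$ be the number of nodes of $H$, and put $\theta_0=c_1\epsilon^k$ for a small constant $c_1>0$. For $|\theta|\le\theta_0$ define
$$y_H(\theta)=\theta\,\epsilon^{-|H|}f_H,\qquad \delta_v=\epsilon\,\eta_{y(\theta)}\big(\bar C_v,(U_j:j\in F_v)\big).$$
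We choose $c_1$ so that $|y_H(\theta)|\le r_0$ and $|\theta f_0|\le\epsilon$.

Let $P_\theta$ be the following law. The $W_j$ are i.i.d. with density $1+\theta f_0$ relative to $Q_W^\circ$. The traits $U_j$ are unobserved, i.i.d. uniform, and independent of $W$. Treatments follow $g^\circ$, and $L_v$ has conditional mean $\bar Q^\circ(C_v)+\delta_v$. Put $\psi_\theta=E_\theta\psi_N^{\rm ipw}$.

We claim that, for every estimator $\check\psi$ with values in $[0,1]$ and every such $\theta$,
$$\sup_{P\in\mathcal M(\epsilon)}E_P\{\check\psi-\Psi(P)\}^2\ge E_\theta(\check\psi-\psi_\theta)^2.\tag{7}$$
The restriction to $[0,1]$ is harmless, since $\Psi$ takes its values there.

To prove (7), divide $[0,1]^d$ into $m$ sets of equal $Q_W^\circ$-probability. Give each set an independent uniform label from $\mathcal U$, and let $U_j$ be the label of the set containing $W_j$. For fixed labels, $\delta_v$ is a function of $C_v$ bounded by $\epsilon$. We have thus defined a random $P\in\mathcal M(\epsilon)$.

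Draw three data sets $O,O',O''$ independently from this $P$. Since $\psi_N^{\rm ipw}$ is unbiased, the average risk equals
$$E\big[\{\check\psi(O)-\psi_N^{\rm ipw}(O')\}\{\check\psi(O)-\psi_N^{\rm ipw}(O'')\}\big].$$
Let $m\to\infty$ with $N$ fixed. With probability tending to one, the $3N$ covariates fall in different sets, and their labels are then independent. So the law of $(O,O',O'')$ converges in total variation to that of three independent draws from $P_\theta$. The integrand is bounded, and (7) follows.

### (A3): Fisher information and the van Trees inequality

Let $E_U$ average over the traits with the data held fixed. The density of the observed data relative to $P^\circ$ is
$$p_\theta=\prod_j\{1+\theta f_0(W_j)\}\ E_U\prod_v(1+\xi_v\delta_v).$$
The last factor equals $\sum_Tz_T$, summed over all sets of nodes, where $z_T=\xi_TE_U\prod_{v\in T}\delta_v$. Each $z_T$ is the product of the corresponding quantities for the connected components of $T$, because these involve disjoint sets of traits.

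A dot denotes $d/d\theta$. For connected $T$, Lemma 1 and the bound $|\dot\delta_v|=O(\epsilon^{1-k})$ give, for a constant $\Gamma_1$,
$$\dot z_T=\xi_Tf_T(C_T)\quad\text{if }|T|\le k,\qquad |\dot z_T|\le\Gamma_1^{|T|}\epsilon^{|T|-k}\quad\text{if }|T|>k.\tag{8}$$

Let $T^+$ consist of $T$ and all nodes adjacent to it. Differentiating one component at a time,
$$\frac d{d\theta}\sum_Tz_T=\sum_{T\ \rm connected}\dot z_T\ E_U\prod_{v\notin T^+}(1+\xi_v\delta_v).$$
By Bayes' rule, the score of the observed data is therefore $\dot p_\theta/p_\theta=E_\theta(G\mid O)$, where
$$G=\sum_j\frac{f_0(W_j)}{1+\theta f_0(W_j)}+\sum_{T\ \rm connected}G_T,\qquad G_T=\frac{\dot z_T}{\prod_{v\in T^+}(1+\xi_v\delta_v)} .$$
Consequently, the Fisher information and the derivative of the target satisfy
$$I(\theta)\le E_\theta G^2,\qquad \dot\psi_\theta=E_\theta[\psi_N^{\rm ipw}G].$$

Every term of $G$ has mean zero. This is clear for the covariate terms. In $G_T$, the denominator changes the law to one under which the nodes in $T^+$ follow $\bar Q^\circ$. The numerator is $\xi_T$ times a function of $C_T$, so conditioning on everything that precedes or accompanies a latest node of $T$ gives zero.

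Now include $U_j$ in the input of unit $j$. The term $G_T$ depends only on the inputs of a set $V_T$ of units within a bounded distance of $T$. The adjacency graph has bounded degree. So the number of connected $T$ with $|T|=m$ and $j\in V_T$ is at most exponential in $m$, and $|T^+|=O(m)$. By (8), the tail $G_>=\sum_{|T|>k}G_T$ satisfies, for small $\epsilon$ and a constant $\Gamma_2$,
$$E_\theta G_>^2\le\sum_j\Big(\sum_{|T|>k:\ j\in V_T}\|G_T\|_\infty\Big)^2\le N\Big(\sum_{m>k}\Gamma_2^m\epsilon^{m-k}\Big)^2=O(N\epsilon^2).$$

The rest of $G$ consists of $O(N)$ bounded terms. By (8), each is uniformly within $O(\epsilon)$ of the corresponding term of $s_N$. Each shares inputs with only boundedly many of the others, and with only boundedly many terms of $\psi_N^{\rm ipw}$. Moreover, any bounded set of observed variables has laws under $P_\theta$ and $P^\circ$ that are within $O(\epsilon)$ in total variation. We compare the covariances one at a time, and handle $G_>$ by the Cauchy–Schwarz inequality and $\operatorname{Var}_\theta\psi_N^{\rm ipw}=O(1/N)$. Uniformly in $|\theta|\le\theta_0$, this gives
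$$N^{-1}I(\theta)\le N^{-1}E^\circ s_N^2+O(\epsilon),\qquad \dot\psi_\theta=E^\circ[\psi_N^{\rm ipw}s_N]+O(\epsilon).\tag{9}$$

Take the prior density $\lambda(\theta)=\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$ on $[-\theta_0,\theta_0]$. The density $p_\theta$ is positive and continuously differentiable in $\theta$, with bounded derivative for fixed $N$. The van Trees inequality [19] then states that
$$\int E_\theta(\check\psi-\psi_\theta)^2\lambda(\theta)\,d\theta\ \ge\ \frac{\big(\int\dot\psi_\theta\,\lambda(\theta)\,d\theta\big)^2}{\int I(\theta)\lambda(\theta)\,d\theta+\pi^2/\theta_0^2}.$$
Multiply by $N$, and use (7), (9) and the inequality $x^2/y\ge2x-y$. This yields
$$R_N(\epsilon)\ge2E^\circ[\psi_N^{\rm ipw}s_N]-N^{-1}E^\circ s_N^2-O(\epsilon)-O\big(N^{-1}\epsilon^{-2k}\big).$$
Both error terms tend to zero, which proves Proposition 1. □
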